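\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\shr}[2]{#1^{\langle #2\rangle}}

\title{Attainable Spearman matrices of high-dimensional Sarmanov copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Sarmanov copula passes all of its dependence through one latent Bernoulli variable per margin. In two dimensions, this limits Spearman's rho to $[-3/4,3/4]$. We ask what it costs for a whole matrix: what is the largest $\gamma$ such that every Spearman matrix, with its off-diagonal entries multiplied by $\gamma$, is exactly the Spearman matrix of a Sarmanov copula? We prove that this factor tends to $1/4$ as the dimension grows, even though the kernels may be adapted to the matrix and to each margin. With $k$ latent states per margin, the limit is $\cos^4(\pi/(2k))$. An explicit chessboard construction on the Chebyshev grid attains this value in every dimension, and no other fixed choice of components common to all margins does. Equal cells attain only $(1-1/k)^2$. We also compute the limit for every fixed Sarmanov kernel, and we show that the largest gain from asymmetric Bernoulli margins tends to a factor of two. For Kendall's tau, the corresponding factor is $1-1/k$ in every dimension.
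\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Chessboard copulas, Spearman's rho, Rank correlation matrices, High-dimensional copulas, Convex order, Chebyshev nodes

\section{Introduction}

A multivariate risk model is often specified through its margins and a matrix of rank correlations. The modeller must then find a copula with that matrix, preferably in a family that allows explicit calculations. Simple families cannot reach strong dependence, and this limitation is usually reported as an interval for the bivariate Spearman's rho. Such an interval does not say which values can be reached by many pairs at once.

Sarmanov copulas \cite{sarmanov,lee} are one such family. In two dimensions they take the form
\begin{equation}\label{eq:sarmanov}
C(u_1,u_2)=u_1u_2+a\,g_1(u_1)g_2(u_2),
\end{equation}
and the kernel $g(u)=u(1-u)$ gives the Farlie--Gumbel--Morgenstern (FGM) copula. In \cite{bw}, Blier-Wong extends a representation of FGM copulas from \cite{bcm} to all kernels with bounded derivatives: each coordinate is drawn from one of two distributions, as selected by a latent Bernoulli index. Letting the indices form a $d$-variate Bernoulli vector defines Sarmanov copulas in any dimension \cite[Theorem 3]{bw}. The same paper recovers the sharp bivariate bound $|\rho|\le 3/4$ of \cite{shubina}, which is attained by cutting each margin into two equal cells.

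We study the matrix version of that bound. Let $\mathcal R_d$ be the set of Spearman matrices of all $d$-copulas, and write
$$\shr{R}{\gamma}=\gamma R+(1-\gamma)\mathrm{Id},\qquad \gamma\in[0,1].$$
What is the largest $\gamma$ such that $\shr R\gamma$ is the Spearman matrix of a Sarmanov copula for every $R\in\mathcal R_d$? We call it the \emph{retention factor}. The question also makes sense when each index takes $k$ values. That class contains the chessboard copulas on arbitrary grids with $k$ cells per margin, and the Bernstein copulas of \cite{sancetta}. The retention factor is $1-1/k^2$ for $d=2$, and our main result is that it tends to
$$\cos^4\left(\frac{\pi}{2k}\right)$$
as $d\to\infty$. For Bernoulli indices, it thus falls from $3/4$ to $1/4$. The limit is attained by cutting every margin at the Chebyshev points $\sin^2(j\pi/(2k))$. Equal cells, although optimal for $d=2$, lose about $2/k$ in high dimensions, whereas Chebyshev cells lose about $\pi^2/(2k^2)$.

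The closest earlier work on matching a whole matrix is \cite{ghosh}. There, the authors prove that any matrix in the interior of $\mathcal R_d$ is attained by a chessboard copula with sufficiently many equal cells. Our results give the exact number of cells that is needed uniformly in the dimension, and they identify the best grid. The set $\mathcal R_d$ contains all correlation matrices if and only if $d\le9$; see \cite{dl15,www,wz}. In \cite{wz}, the authors compare these two sets by shrinkage towards the identity, and we use the same measure of comparison. The correlation matrices of symmetric Bernoulli vectors form the cut polytope \cite{huber}, as do the matrices of Kendall's tau \cite{mns}.

The proofs use several known devices. The construction relies on unbiased rounding, which is called dual quantization in \cite{pages}. The test matrices are built from Archimedes' projection theorem, as in \cite{dl10}. The use of a low-rank matrix to force linear relations between random variables follows the incompatibility arguments in \cite{www}, and our second-moment argument for typical projections is modelled on \cite{df}. We combine these devices to reduce the matrix problem to a univariate extremal problem in the convex order, which we then solve exactly.

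The paper proceeds as follows. Section \ref{sec:main} defines the class, states the main theorem and gives the optimal construction. Section \ref{sec:fixed} presents the univariate reduction and applies it to standard kernels. Section \ref{sec:further} treats asymmetric Bernoulli margins and Kendall's tau, and Section \ref{sec:conclusion} concludes. The longer proofs are in Appendix \ref{app:proofs}.

\section{Sarmanov copulas and their Spearman matrices}\label{sec:main}

Throughout, $d\ge2$ and $k\ge2$ are integers, $[k]=\{1,\dots,k\}$, and $X\sim\mathrm{Unif}(-1,1)$. In a product $TX$, the random variable $T$ is nonnegative and independent of $X$. We write $\psi_A(t)=\E|A-t|$. For a constant $r\ge0$,
\begin{equation}\label{eq:psi}
2\psi_{rX}(t)=\begin{cases} r+t^2/r, & |t|<r,\\ 2|t|, & |t|\ge r.\end{cases}
\end{equation}
We use two standard facts.
\begin{enumerate}
\item[(F1)] Let $A$ and $B$ be centred, with values in $[-1,1]$. The function $\psi_A$ determines the law of $A$. The convex order $A\cx B$ holds if and only if $\psi_A\le\psi_B$ on $[-1,1]$, and if and only if there is a coupling with $\E[B\mid A]=A$ (Strassen's theorem). See \cite[Section 3.A]{shaked}.
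\item[(F2)] The laws of the products $TX$ are exactly the symmetric unimodal laws (Khintchine's theorem). This class is closed under mixtures, and under convolutions (Wintner's theorem). See \cite[Chapter 1]{dj}.
\end{enumerate}

\subsection{Sarmanov copulas with $k$ latent states}

For $k=2$, the following definition gives the calibrated pairs and the multivariate Sarmanov copulas of \cite[Section 3.1]{bw}.

\begin{definition}
A $k$-state system $\mathcal F$ consists of weights $p_1,\dots,p_k>0$ and cdfs $F_{[1]},\dots,F_{[k]}$ on $[0,1]$ such that $\sum_jp_jF_{[j]}(u)=u$ for all $u\in[0,1]$.

Choose such a system for each $m\in[d]$, and a random vector $\bm I\in[k]^d$ whose $m$th margin has the weights of the $m$th system. Given $\bm I$, let $U_1,\dots,U_d$ be independent, with $U_m\sim F_{m,[I_m]}$. The cdf of $\bm U$ is called a $k$-state Sarmanov copula.
\end{definition}

Given a system, let $I$ have the weights $p_j$ and let $U\sim F_{[I]}$ conditionally on $I$. The \emph{score} of the system is $Z=\E[2U-1\mid I]$. It takes at most $k$ values, and $Z\cx X$ by Jensen's inequality. By conditional independence, the Spearman matrix of a $k$-state Sarmanov copula has entries
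\begin{equation}\label{eq:rho}
\rho_{mn}=3\,\E[(2U_m-1)(2U_n-1)]=3\,\E[Z_mZ_n],\qquad m\ne n.
\end{equation}

To given weights we associate the cut points and midpoints
$$t_j=-1+2(p_1+\dots+p_j),\quad 0\le j\le k,\qquad z_j=\frac{t_{j-1}+t_j}{2},\quad j\in[k].$$
The \emph{cell system} with these weights is the one in which $2U-1$ is uniform on $[t_{j-1},t_j]$ given $I=j$. Its score is $z_I$. Let
$$\ell_j(t)=\frac{1+t^2}{2}-\frac{(t-t_j)^2}{2}$$
be the tangent line to $\psi_X$ at $t_j$. It has slope $t_j$.

\begin{lemma}\label{lem:cells}
Let $Z=\zeta_I$, where $\zeta_1\le\dots\le\zeta_k$ and $\p(I=j)=p_j>0$, and assume that $Z\cx X$. There are constants $e_j\ge0$, with $e_0=e_k=0$, such that
$$\psi_Z=\max_{0\le j\le k}(\ell_j-e_j).$$
If $Z$ is the score of a system, all the $e_j$ vanish if and only if it is the cell system. In particular, $Z\cx z_I$.
\end{lemma}

\begin{proof}
Let $\sigma_j=1$ if $I>j$ and $\sigma_j=-1$ otherwise, so that $\E[\sigma_j]=-t_j$. As the $\zeta_j$ are ordered, $\psi_Z(t)=\max_j\E[(Z-t)\sigma_j]$. The $j$th term equals $\ell_j(t)-e_j$, where
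$$e_j=\psi_X(t_j)-\E[(Z-t_j)\sigma_j]\ge\psi_X(t_j)-\psi_Z(t_j)\ge0,$$
and $e_0=e_k=0$ because $Z$ is centred. For a score, we may take $X=2U-1$, and then $e_j=\E[\,|X-t_j|-(X-t_j)\sigma_j]$. This is zero if and only if $\{I>j\}=\{X>t_j\}$ almost surely. The last claim follows from (F1).
\end{proof}

It is convenient to describe the cells by angles. Write $t_j=-\cos\alpha_j$ with $0=\alpha_0<\dots<\alpha_k=\pi$, and set
$$\delta_j=\frac{\alpha_j-\alpha_{j-1}}2,\qquad \vartheta_j=\frac{\alpha_j+\alpha_{j-1}}2,\qquad b_j=\cos^2\delta_j,\qquad q_j=\cos^2\vartheta_j.$$
Then $z_j=-\cos\delta_j\cos\vartheta_j$ and $1+t_{j-1}t_j=b_j+q_j$. At the point $z_j$, the lines $\ell_{j-1}$ and $\ell_j$ both equal $(1+t_{j-1}t_j)/2$, and all the other lines are strictly lower. Lemma \ref{lem:cells} therefore gives
\begin{equation}\label{eq:midpoint}
z_j^2=b_jq_j,\qquad 2\psi_Z(z_j)\le b_j+q_j,\qquad j\in[k],
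\end{equation}
with equality for the cell system.

\subsection{Main result: the retention factor in high dimensions}

\begin{definition}
The retention factor $\gamma_{d,k}$ is the supremum of those $\gamma\in[0,1]$ such that, for every $R\in\mathcal R_d$, the matrix $\shr R\gamma$ is the Spearman matrix of a $k$-state Sarmanov copula. The systems may depend on $R$ and on the margin. If all margins must use one given system $\mathcal F$, we write $\gamma_d(\mathcal F)$.
\end{definition}

Since $\mathcal R_d$ is convex and contains the identity, every value below the supremum has the stated property. Appending an independent coordinate shows that both factors are nonincreasing in $d$. We denote their limits by $\gamma_{\infty,k}$ and $\gamma_\infty(\mathcal F)$.

The \emph{Chebyshev system} is the cell system with $\alpha_j=j\pi/k$. On the scale of $U$, its cut points are $\sin^2(j\pi/(2k))$.

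\begin{theorem}\label{thm:main}
Let $k\ge2$ and $b=\cos^2(\pi/(2k))$.
\begin{enumerate}
\item We have $\gamma_{2,k}=1-1/k^2$ and $\gamma_{\infty,k}=b^2=\cos^4(\pi/(2k))$.
\item For every $d$ and every $R\in\mathcal R_d$, the matrix $\shr R{b^2}$ is attained with the Chebyshev system in all margins.
\item If a $k$-state system $\mathcal F$ is not a relabelling of the Chebyshev system, then $\gamma_\infty(\mathcal F)<b^2$.
\end{enumerate}
\end{theorem}

We prove the second part next, and the other two in Section \ref{ss:optimal}.

\subsection{Stochastic representation on the Chebyshev grid}

For the Chebyshev system, $b_j=b$ for all $j$, and the midpoints satisfy $-b=z_1<\dots<z_k=b$. Given $R\in\mathcal R_d$, generate $\bm U$ as follows.
\begin{enumerate}
\item Draw $\bm V$ from any copula with Spearman matrix $R$, and set $Y_m=b(2V_m-1)$.
\item Independently for each $m$, find $j$ with $Y_m\in[z_j,z_{j+1}]$. Set $I_m=j+1$ with probability $(Y_m-z_j)/(z_{j+1}-z_j)$, and $I_m=j$ otherwise.
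\item Independently for each $m$, draw $U_m$ uniformly from the $I_m$th Chebyshev cell of $[0,1]$.
\end{enumerate}

\begin{proposition}\label{prop:construction}
The cdf of $\bm U$ is a $k$-state Sarmanov copula with the Chebyshev system in all margins. Its Spearman matrix is $\shr R{b^2}$.
\end{proposition}

\begin{proof}
We must check that $I_m$ has the Chebyshev weights. Let $Z_m=z_{I_m}$, and let $Z$ be the Chebyshev score. The rounding in step 2 is unbiased, and $|\cdot-z_j|$ is affine between consecutive midpoints. Hence, by \eqref{eq:psi} and \eqref{eq:midpoint},
\begin{equation}\label{eq:touch}
2\psi_{Z_m}(z_j)=2\psi_{bX}(z_j)=b+z_j^2/b=b+q_j=2\psi_Z(z_j),\qquad j\in[k].
\end{equation}
Both $\psi_{Z_m}$ and $\psi_Z$ are affine between consecutive midpoints and equal $|t|$ outside $[-b,b]$. They therefore coincide, and $Z_m$ has the law of $Z$. For $m\ne n$, conditional independence gives $3\E[Z_mZ_n]=3\E[Y_mY_n]=b^2R_{mn}$.
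\end{proof}

For $k=2$, the procedure places $U_m$ in the upper half of $[0,1]$ with probability $V_m$. For $k=3$, the cut points are $1/4$ and $3/4$, and the factor is $9/16$.

\section{Reduction to a univariate problem}\label{sec:fixed}

\subsection{Retention factor of a fixed system}

The construction above works because the score dominates a rescaled uniform variable in the convex order. The next result shows that, up to a random scale, this is necessary in high dimensions. It is proved in Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:reduction}
Let $\mathcal Z$ be a weakly closed set of centred laws on $[-1,1]$, and let $\gamma\in[0,1]$. Assume that for every $d$ and every $R\in\mathcal R_d$, there is a random vector $(Z_1,\dots,Z_d)$ with margins in $\mathcal Z$ and $3\E[Z_mZ_n]=\gamma R_{mn}$ for $m\ne n$. Then there are random variables $T\in[0,1]$ and $Z$, the latter with law in $\mathcal Z$, such that $\E[T^2]=\gamma$ and $TX\cx Z$.
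\end{proposition}

\begin{theorem}\label{thm:fixed}
If the system $\mathcal F$ has score $Z$, then
$$\gamma_\infty(\mathcal F)=\max\left\{\E[T^2]:TX\cx Z\right\}.$$
\end{theorem}

\begin{proof}
The admissible laws of $T$ form a nonempty weakly closed set of laws on $[0,1]$, so the maximum exists. Proposition \ref{prop:reduction}, applied to the single law of $Z$, shows that $\gamma_\infty(\mathcal F)$ does not exceed it.

Conversely, let $TX\cx Z$, and let $\bm V$ be independent of $T$, with uniform margins and Spearman matrix $R$. Each $Y_m=T(2V_m-1)$ has the law of $TX$. By (F1), we can draw $Z_1,\dots,Z_d$ independently given $\bm Y$, so that $Z_m$ has the law of $Z$ and $\E[Z_m\mid\bm Y]=Y_m$. Draw $I_m$ from the conditional law of $I$ given $Z=Z_m$. By \eqref{eq:rho}, the resulting copula has $\rho_{mn}=3\E[Y_mY_n]=\E[T^2]R_{mn}$.
\end{proof}

\begin{example}[Sarmanov kernels]
Let $g$ be a nonzero Lipschitz kernel with $g(0)=g(1)=0$. As in \cite{bw}, let $\kappa=\int_0^1g$, and let $1/\Lambda$ and $1/\lambda$ be the essential supremum and infimum of $g'$. The two components are $u-\Lambda g(u)$ and $u-\lambda g(u)$, so the score takes the values $2\Lambda\kappa$ and $2\lambda\kappa$. A centred two-point law dominates exactly the centred laws supported between its atoms. Hence
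$$\gamma_\infty(\mathcal F)=4\kappa^2\min(\Lambda^2,\lambda^2).$$
For \eqref{eq:sarmanov} with $g_1=g_2=g$, we have $\rho=12a\kappa^2$ with $-\min(\Lambda^2,\lambda^2)\le a\le\Lambda|\lambda|$; see \cite[Section 2]{bw}. Thus $\gamma_\infty(\mathcal F)=\gamma_2(\mathcal F)/3$ for every such kernel. The limit is $1/9$ for FGM copulas, and $1/(p+2)^2$ for the Huang--Kotz kernel $u(1-u^p)$ with $p\ge1$.
\end{example}

\begin{example}[Equal cells and Bernstein copulas]
Let $Z$ be uniform on $k$ equally spaced points from $-\beta$ to $\beta$. Then $TX\cx Z$ forces $T\le\beta$. The law of $Z$ is a mixture, with weights $1-1/k$ and $1/k$, of the unbiased rounding of $\beta X$ to neighbouring grid points and of the symmetric law on $\{-\beta,\beta\}$. Both dominate $\beta X$, so $\gamma_\infty(\mathcal F)=\beta^2$. Equal cells have $\beta=1-1/k$. Bernstein copulas have the components $\mathrm{Beta}(j,k+1-j)$ with equal weights, so that $\beta=(k-1)/(k+1)$.
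\end{example}

Table \ref{tab:values} compares these values. To retain $99\%$ of every Spearman matrix in every dimension, one needs $200$ equal cells per margin, but only $23$ Chebyshev cells.

\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\toprule
 & Factor & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=10$\\
\midrule
Optimum, $d=2$ & $1-1/k^2$ & 0.750 & 0.889 & 0.938 & 0.960 & 0.990\\
Chebyshev cells, $d\to\infty$ & $\cos^4(\pi/(2k))$ & 0.250 & 0.563 & 0.729 & 0.818 & 0.952\\
Equal cells, $d\to\infty$ & $(1-1/k)^2$ & 0.250 & 0.444 & 0.563 & 0.640 & 0.810\\
Bernstein, $d\to\infty$ & $(k-1)^2/(k+1)^2$ & 0.111 & 0.250 & 0.360 & 0.444 & 0.669\\
\bottomrule
\end{tabular}
\caption{Retention factors with $k$ latent states per margin.}\label{tab:values}
\end{table}

\subsection{Extremal systems}\label{ss:optimal}

It remains to find the largest variance of a symmetric unimodal law that can be separated from the uniform law, in the convex order, by a law with $k$ atoms. The proof of the following result is in Appendix \ref{app:proofs}.

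\begin{proposition}\label{prop:sandwich}
Let $Z$ be as in Lemma \ref{lem:cells}, and assume that $TX\cx Z\cx X$. Then
$$\E[T^2]\le\cos^4\left(\frac{\pi}{2k}\right).$$
If equality holds, then $p_1,\dots,p_k$ are the Chebyshev weights and $T=\cos^2(\pi/(2k))$ almost surely.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cells}, every score satisfies $3\E[Z^2]\le3\E[z_I^2]=1-\sum_jp_j^3\le1-1/k^2$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality, $|\rho_{12}|\le1-1/k^2$. With equal cells, mixtures of the couplings $I_2=I_1$ and $I_2=k+1-I_1$ attain the whole interval. This gives $\gamma_{2,k}$.

Proposition \ref{prop:construction} proves the second part and shows that $\gamma_{\infty,k}\ge b^2$. Let $\mathcal Z$ be the set of laws that have at most $k$ atoms and are dominated by $X$ in the convex order. It is weakly closed and contains the law of every score. Each of its members has the form required in Lemma \ref{lem:cells}, after splitting atoms if necessary. Propositions \ref{prop:reduction} and \ref{prop:sandwich} now give $\gamma_{\infty,k}\le b^2$.

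For the third part, assume that $\gamma_\infty(\mathcal F)=b^2$, and order the states by their scores. By Theorem \ref{thm:fixed} and Proposition \ref{prop:sandwich}, the system has the Chebyshev weights and $bX\cx Z$. Suppose that $e_j>0$ for some $1\le j\le k-1$. At $z_j$, all the lines $\ell_i-e_i$ with $i\ne j-1$ are then strictly below $\ell_{j-1}$. Hence $\psi_{bX}\le\psi_Z\le\ell_{j-1}$ near $z_j$, with equality at $z_j$ by \eqref{eq:touch}. The convex function $\psi_{bX}-\ell_{j-1}$ has a local maximum at $z_j$, so it is constant nearby. This is impossible, since it is strictly convex on $[z_j,z_{j+1}]\subseteq[-b,b]$. All the $e_j$ therefore vanish, and $\mathcal F$ is the cell system by Lemma \ref{lem:cells}.
\end{proof}

\section{Asymmetric indices and Kendall's tau}\label{sec:further}

\subsection{The gain from asymmetric Bernoulli margins}

For $k=2$, both $\gamma_{2,2}=3/4$ and $\gamma_{\infty,2}=1/4$ are attained with \emph{symmetric} indices, that is, with the weights $(1/2,1/2)$ in every margin. Symmetric indices nevertheless do not produce all the Spearman matrices of Sarmanov copulas.

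\begin{example}
A two-cell system whose upper cell has weight $p$ has score $\mathbf 1_{\{I=2\}}-p$. Let $d=3$ and $p=1/3$, and place exactly one coordinate, chosen at random, in its upper cell. All three Spearman coefficients equal $-1/3$. With symmetric indices, the smallest common value is $-1/4$; compare \cite[Section 3.4]{bw}.
\end{example}

A related effect is known in physics: the covariances of binary variables can violate Bell inequalities that their uncentred moments satisfy \cite{pozsgay}. The next theorem gives the largest possible size of this effect for Sarmanov copulas. The proof is in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:asym}
If $R$ is the Spearman matrix of a two-state Sarmanov copula, then $\shr R{1/2}$ is the Spearman matrix of a two-state Sarmanov copula with symmetric indices. No constant larger than $1/2$ has this property in all dimensions.
\end{theorem}

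\subsection{Kendall's tau}

For Kendall's tau, the bivariate factor remains valid in every dimension.

\begin{proposition}
Fix $d\ge2$ and $k\ge2$. If $K$ is the Kendall matrix of a $d$-copula, then $\shr K{1-1/k}$ is the Kendall matrix of a $k$-state Sarmanov copula with equal cells. No larger factor is attainable for all $K$, whatever the systems.
\end{proposition}

\begin{proof}
Primes denote independent copies. Given $(\bm I,\bm I')$, the signs $\sgn(U_m-U_m')$ are independent, and the first has mean zero when $I_1=I_1'$. Hence $|\tau_{12}|\le\p(I_1\ne I_1')\le1-1/k$, which proves the last claim.

Write $K_{mn}=\E[\varepsilon_m\varepsilon_n]$, where $\varepsilon_m=\sgn(V_m-V_m')$ and $\bm V$ has Kendall matrix $K$. Let $A$ be independent of $\bm\varepsilon$ and uniform on $\{j-(k+1)/2:j\in[k]\}$, and set $I_m=(k+1)/2+\varepsilon_mA$. With equal cells,
$$\tau_{mn}=\E\left[\sgn(\varepsilon_mA-\varepsilon_m'A')\,\sgn(\varepsilon_nA-\varepsilon_n'A')\right].$$
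Given $(|A|,|A'|)$, the expectation is $K_{mn}$ if $|A|\ne|A'|$, and zero if $A=A'=0$. If $|A|=|A'|\ne0$, the $m$th sign equals $(\varepsilon_m\sgn A-\varepsilon_m'\sgn A')/2$, and the expectation is $K_{mn}/2$. Thus $\tau_{mn}=\p(A\ne A')K_{mn}=(1-1/k)K_{mn}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Sarmanov copulas reproduce every Spearman matrix at one quarter of its strength, and no choice of kernels guarantees more in all dimensions. With $k$ latent states per margin, the guarantee becomes $\cos^4(\pi/(2k))$. For $k\ge3$, the equal cells that are best for a pair of variables are no longer best for a large matrix, and the Chebyshev grid reduces the loss from order $1/k$ to order $1/k^2$. These are worst-case statements, and a particular matrix may allow a larger factor.

Two questions remain open. Our upper bound uses compactness, so it gives neither the value of $\gamma_{d,k}$ for finite $d\ge3$ nor a rate of convergence. Also, our results for $k\ge3$ concern latent mixtures, and we do not know whether the same limit holds for all copulas that have a product expansion with $k-1$ kernels per margin.

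\appendix

\section{Omitted proofs}\label{app:proofs}

Formula \eqref{eq:rho} does not constrain the variances of the scores. The following lemma removes this freedom by averaging over repeated coordinates.

\begin{lemma}\label{lem:replicate}
Let $\mathcal Z$ be a weakly closed set of centred laws on $[-1,1]$, let $D$ be a finite or countable set, and let $Q:D\times D\to\mathbb R$. Assume that for every finite $J\subset D\times\mathbb N$ there are random variables $Z_{x,i}$, $(x,i)\in J$, with laws in $\mathcal Z$, such that $\E[Z_{x,i}Z_{y,i'}]=Q(x,y)$ whenever $(x,i)\ne(y,i')$. Then there are random variables $Y_x$, $x\in D$, each dominated in the convex order by a member of $\mathcal Z$, such that $\E[Y_xY_y]=Q(x,y)$ for all $x,y\in D$, including $x=y$.
\end{lemma}

\begin{proof}
Take finite sets that increase to $D\times\mathbb N$, and extend the corresponding vectors by zeros. Their laws on the compact metrizable space $[-1,1]^{D\times\mathbb N}$ have a weak limit point. This gives an infinite array $(Z_{x,i})$ with laws in $\mathcal Z$ and with the stated cross moments.

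The set $\mathcal Z$ is compact. For each $x$, pass to a subsequence in $i$, and relabel it, so that the law of $Z_{x,i}$ converges to some $\nu_x\in\mathcal Z$. Let $A_{x,n}=n^{-1}\sum_{i\le n}Z_{x,i}$. Then
$$\left|\E[A_{x,n}A_{y,n'}]-Q(x,y)\right|\le\frac{2}{\max(n,n')}.$$
Hence $A_{x,n}$ converges in $L^2$ to a limit $Y_x$, and $\E[Y_xY_y]=Q(x,y)$. For every continuous convex function $f$ on $[-1,1]$,
$$\E[f(Y_x)]=\lim_n\E[f(A_{x,n})]\le\lim_n\frac1n\sum_{i\le n}\E[f(Z_{x,i})]=\int f\,\mathrm d\nu_x,$$
which is the required domination.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Let $S^2$ be the unit sphere of $\mathbb R^3$. By Archimedes' theorem, if $W$ is uniform on $S^2$ and $v\in\mathbb R^3$, then $\langle v,W\rangle$ has the law of $|v|X$.

\emph{Step 1: the test matrices.} Fix $N\ge1$, and let $L$ be uniform on $[N]$ and independent of $W$. For $x=(x_1,\dots,x_N)\in(S^2)^N\subset\mathbb R^{3N}$, the variable $V_x=(1+\langle x_L,W\rangle)/2$ is uniform on $[0,1]$. Spearman's rho of $(V_x,V_y)$ is
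$$3\,\E[\langle x_L,W\rangle\langle y_L,W\rangle]=\frac1N\sum_{l=1}^N\langle x_l,y_l\rangle=\frac{\langle x,y\rangle}{N}.$$
Let $D$ be a countable dense subset of $(S^2)^N$. Any finite list of the $V_x$, with repetitions allowed, has a Spearman matrix to which the hypothesis applies. Lemma \ref{lem:replicate} thus gives variables $Y_x\in[-1,1]$, $x\in D$, with $\E[Y_xY_y]=\gamma\langle x,y\rangle/(3N)$.

\emph{Step 2: linearity.} If a finite combination $\sum_xc_xx$ vanishes, then $\E[(\sum_xc_xY_x)^2]=0$. Since $D$ spans $\mathbb R^{3N}$, the map $x\mapsto Y_x$ extends to a linear map from $\mathbb R^{3N}$ to $L^2$. In other words, there is a random vector $G=(G_1,\dots,G_N)$, with $G_l\in\mathbb R^3$, such that $Y_x=\langle G,x\rangle$ almost surely for $x\in D$, and $\E[GG^\top]=\gamma\,\mathrm{Id}/(3N)$. In particular,
\begin{equation}\label{eq:G}
\E[|G_l|^2]=\frac\gamma N,\qquad \sum_{l=1}^N|G_l|=\sup_{x\in D}\langle G,x\rangle\le1\quad\text{almost surely}.
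\end{equation}
The set $\mathcal Z$ is compact, and the convex order on $[-1,1]$ is preserved by weak limits. So for every $x\in(S^2)^N$, and not only for $x\in D$, the variable $\langle G,x\rangle$ is dominated by a member of $\mathcal Z$.

\emph{Step 3: a random projection is unimodal.} Let $\xi$ be uniform on $(S^2)^N$ and independent of $G$. Given $G$, the variable $\langle G,\xi\rangle$ is a sum of independent uniform variables on the intervals $[-|G_l|,|G_l|]$. By (F2), its unconditional law is that of $T_NX$ for some $T_N\ge0$. By \eqref{eq:G}, we have $T_N\le1$ and $\E[T_N^2]=\sum_l\E[|G_l|^2]=\gamma$.

\emph{Step 4: some fixed projection has nearly the same law.} Let $h_t(x)=\E|\langle G,x\rangle-t|$, so that $\E[h_t(\xi)]=\psi_{T_NX}(t)$. Changing the block $x_l$ changes $h_t(x)$ by at most $c_l=2\E|G_l|$. The Efron--Stein inequality for bounded differences \cite[Corollary 3.2]{blm} and \eqref{eq:G} give
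$$\operatorname{Var}h_t(\xi)\le\frac14\sum_lc_l^2\le\Big(\max_l\E|G_l|\Big)\sum_l\E|G_l|\le N^{-1/2}.$$
After integrating over $t$, we find a point $x$ with $\int_{-1}^1(h_t(x)-\psi_{T_NX}(t))^2\,\mathrm dt\le2N^{-1/2}$. By Step 2, there is a variable $Z^{(N)}$ with law in $\mathcal Z$ such that $h_t(x)\le\psi_{Z^{(N)}}(t)$ for all $t$. Therefore
$$\int_{-1}^1\left(\psi_{T_NX}(t)-\psi_{Z^{(N)}}(t)\right)_+^2\,\mathrm dt\le2N^{-1/2}.$$
Let $N\to\infty$ along a subsequence on which $T_N\to T$ and $Z^{(N)}\to Z$ in law. Then $\E[T^2]=\gamma$ and the law of $Z$ lies in $\mathcal Z$. By bounded convergence and continuity, $\psi_{TX}\le\psi_Z$ on $[-1,1]$, so $TX\cx Z$ by (F1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sandwich}]
Since $TX\cx X$, we have $T\le1$. Let $\mu=\E[T]$ and $s=\E[T^2]^{1/2}$, so that $s^2\le\mu\le s$. By \eqref{eq:midpoint},
\begin{equation}\label{eq:constraint}
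2\psi_{TX}(z_j)\le b_j+q_j,\qquad j\in[k].
\end{equation}

\emph{Step 1: one inequality for each cell.} We claim that
\begin{equation}\label{eq:cell}
q_j\,\E[(T-b_j)^2]\le b_j(b_j-\mu),\qquad j\in[k].
\end{equation}
For $j\in\{1,k\}$, we have $q_j=b_j=|z_j|$, so \eqref{eq:constraint} reads $\psi_{TX}(z_j)\le|z_j|$. By \eqref{eq:psi}, this forces
\begin{equation}\label{eq:ends}
T\le\min(b_1,b_k)\quad\text{almost surely}.
\end{equation}
Then $(T-b_j)^2\le b_j-T$, and \eqref{eq:cell} follows.

For $1<j<k$, we have $\delta_j<\vartheta_j<\pi-\delta_j$, so $0\le q_j<b_j\le1$. We show that, for all $r\in[0,1]$,
\begin{equation}\label{eq:pointwise}
2\psi_{rX}(z_j)-b_j-q_j\ge\left(1-\frac{q_j}{b_j}\right)\left(r-b_j+\frac{q_j}{b_j}(r-b_j)^2\right).
\end{equation}
If $r>|z_j|$, the left side equals
$$r+\frac{b_jq_j}r-b_j-q_j=\left(1-\frac{q_j}{b_j}\right)(r-b_j)+\frac1r\cdot\frac{q_j}{b_j}(r-b_j)^2,$$
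and \eqref{eq:pointwise} holds because $1/r\ge1$. By continuity, it also holds at $r=|z_j|$. On $[0,|z_j|]$, the left side is the constant $-(\sqrt{b_j}-\sqrt{q_j})^2$ and the right side is convex in $r$, so only $r=0$ remains to be checked. There the right side is $-(b_j-q_j)(1-q_j)$, and the inequality follows from
$$\frac{\sqrt{b_j}-\sqrt{q_j}}{\sqrt{b_j}+\sqrt{q_j}}\le\frac{1-\sqrt{q_j}}{1+\sqrt{q_j}}\le1-q_j.$$
Integrating \eqref{eq:pointwise} against the law of $T$ and using \eqref{eq:constraint} proves \eqref{eq:cell}.

\emph{Step 2: a telescoping sum.} We have $\E[(T-b_j)^2]=(b_j-s)^2+2b_j(s-\mu)\ge2b_j(s-\mu)$, and $b_j>0$ because $k\ge2$. So \eqref{eq:cell} gives $b_j-\mu\ge2q_j(s-\mu)$. In particular $b_j\ge\mu$, and since $2q_j-1=\cos2\vartheta_j$,
\begin{equation}\label{eq:linear}
b_j-s\ge(s-\mu)\cos2\vartheta_j.
\end{equation}
Let $w_j=\sin2\delta_j>0$. Then
$$\sum_{j=1}^kw_j\cos2\vartheta_j=\frac12\sum_{j=1}^k(\sin2\alpha_j-\sin2\alpha_{j-1})=0.$$
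Multiplying \eqref{eq:linear} by $w_j$ and summing, we obtain $s\le\sum_jw_jb_j/\sum_jw_j$.

\emph{Step 3: the angles are equal.} Assume that $s\ge b=\cos^2(\pi/(2k))$. We show that $s=b$ and that all the $\delta_j$ are equal. Recall that $\sum_j\delta_j=\pi/2$. If $k=2$, then $b_1+b_2=1$ and $b=1/2$, so the claim follows from \eqref{eq:ends}.

If $k\ge3$, then $b_j\ge\mu\ge s^2\ge9/16>1/2$, so $\delta_j<\pi/4$ for all $j$. On $[0,\pi/4]$, the function $\sin2\delta$ is increasing, while $\cos^2\delta$ is decreasing and strictly concave. By Chebyshev's sum inequality and Jensen's inequality,
$$s\le\frac{\sum_jw_jb_j}{\sum_jw_j}\le\frac1k\sum_{j=1}^k\cos^2\delta_j\le\cos^2\left(\frac{\pi}{2k}\right)=b.$$
Equality must hold throughout, so all the $\delta_j$ are equal.

This proves the bound, and it shows that equality requires the Chebyshev weights. In that case \eqref{eq:ends} gives $T\le b$, while $\E[T^2]=b^2$, so $T=b$ almost surely.
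\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
By Lemma \ref{lem:cells}, the score of a two-state system lies in $[z_1,z_2]$. This interval has length one, and it equals $[-1/2,1/2]$ when the weights are equal.

Let $\bm Z$ be the score vector of a two-state copula with Spearman matrix $R$, and let $\bm Z'$ be an independent copy. Then $\bm Z-\bm Z'\in[-1,1]^d$. Given $(\bm Z,\bm Z')$, draw independent signs $\varepsilon_m$ with means $Z_m-Z_m'$. Each sign is symmetric, so we may use it to choose between two equal cells. The new scores are $\varepsilon_m/2$, and the new Spearman coefficients are
$$\frac34\,\E[(Z_m-Z_m')(Z_n-Z_n')]=\frac32\,\E[Z_mZ_n]=\frac{R_{mn}}2.$$

Now assume that $\gamma$ has the stated property in all dimensions. Fix $N\ge2$, let $L$ be uniform on $[N]$, and let $D$ be the family of nonempty proper subsets of $[N]$. To $A\in D$ we attach a margin with two cells, whose upper cell has weight $|A|/N$ and is selected when $L\in A$. Its score is $\mathbf 1_A(L)-|A|/N$. Every finite list of such margins, with repetitions allowed, defines a two-state Sarmanov copula. We may therefore apply Lemma \ref{lem:replicate}, with $\mathcal Z$ the set of centred laws on $[-1/2,1/2]$. It gives variables $Y_A\in[-1/2,1/2]$ such that
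$$\E[Y_AY_B]=\gamma\operatorname{Cov}(\mathbf 1_A(L),\mathbf 1_B(L)),\qquad A,B\in D.$$
Let $G_l=Y_{\{l\}}$. The variables $Y_A-\sum_{l\in A}G_l$ and $\sum_{l=1}^NG_l$ have second moment zero, so they vanish almost surely. Hence the positive $G_l$ sum to at most $1/2$, and the negative ones to at least $-1/2$. It follows that $\sum_lG_l^2\le1/2$. Taking expectations gives $\gamma(1-1/N)\le1/2$, and letting $N\to\infty$ gives $\gamma\le1/2$.
\end{proof}

\end{document}
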